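# Characterizing Instance-Dependent Regret for Markov Decision Processes with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which regret bounds are achievable in episodic reinforcement learning (RL) with general function approximation and adversarial corruptions. The adversary sees each action and its outcome. Over $K$ episodes, it may alter the rewards by a total amount $C$ and replace up to $B\le C$ next states. For every finite class $\mathcal M$ of Markov decision processes (MDPs) and every instance-dependent target $\rho(M)$, regret $\rho(M)$ is achievable if and only if a non-interactive condition holds: against each reference MDP, some sequence of policies drawn in advance loses at most $\rho(M)$ in each $M$ before it separates $M$ from the reference. The equivalence holds at inverse-polylogarithmic failure probabilities, up to factors polynomial in the horizon $H$, $\log|\mathcal M|$ and $\log K$. It has no additive $\sqrt K$ term, so it covers logarithmic regret.

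Three consequences follow. Every class with logarithmic regret is automatically robust to corruption. Regret of order $1/\mathrm{gap}_{\min}+C$ is governed by a star number, which can be far smaller than the eluder dimension. Finally, linear MDPs with unknown features force regret $\Omega(\sqrt{CK})$, even when the gap is constant.

## 1 Introduction

The worst-case regret of episodic RL grows like $\sqrt K$, but particular environments can be much easier. If every suboptimal action loses at least $\mathrm{gap}_{\min}$, logarithmic regret is possible in tabular MDPs (Simchowitz and Jamieson 2019) and in linear MDPs (He, Zhou, and Gu 2021; Zhang, Zheng, and Xue 2026). Zhao et al. (2025) showed that this advantage survives an adversary who corrupts rewards after seeing the learner's actions. In linear MDPs of dimension $d$, with a corruption budget $C$ for each step, their leading regret terms are $\widetilde O(d^2H^4/\mathrm{gap}_{\min}+CdH^2)$. They asked whether such results extend to general function approximation.

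Answering this requires knowing what makes logarithmic regret and robustness possible in the first place. Bounded eluder dimension suffices for regret $\sqrt K+C$ (Ye et al. 2023), but it is only a sufficient condition. The decision-estimation coefficient gives upper and lower bounds for arbitrary model classes, but its regret bounds match only above the $\sqrt K$ scale (Foster, Golowich, and Han 2023). The theory of Graves and Lai (1997) works at the logarithmic scale, but it is asymptotic and has no adversary.

We give a necessary and sufficient condition that applies at every scale and every corruption level (Theorem 4.1). The condition involves no feedback, noise or adversary. To our knowledge, it is the first finite-time characterization of regret below $\sqrt K$ for general model classes, even when $C=0$. It has the following consequences, where $\widetilde O$ hides factors polynomial in $H$, $\log|\mathcal M|$ and $\log K$.

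- **Logarithmic regret implies robustness.** If regret $\rho_K(M)$ is achievable without corruption, then $\widetilde O(C\,\rho_{K/C}(M))$ is achievable for $C\ge1$, with both rewards and transitions corrupted (Theorem 4.2).
- **A star number sets the price of corruption.** Star number $\mathfrak s$ gives regret $\widetilde O(\mathfrak s\,(1/\mathrm{gap}_{\min}+C))$. Conversely, a large star in the reward class always yields a two-action problem in which corruption is proportionally expensive (Theorem 4.3).
- **Known features are essential.** If the feature map of a linear MDP is one of $K+1$ candidates, the regret can be $\Omega(\sqrt{CK})$ with $d=3$, $H=2$ and a constant gap (Corollary 4.1).

These results are statistical. Our algorithm enumerates the class, and it does not improve the dependence on $d$ and $H$ for linear MDPs.

### 1.1 Additional Related Works

**RL with General Function Approximation** Foster et al. (2021a) introduced the decision-estimation coefficient. Chen et al. (2024) developed quantile versions of its lower bounds, and Chen and Rakhlin (2025) treated Huber contamination. Dong and Ma (2023) and Wagenmaker and Foster (2023) studied how to attain the Graves–Lai constant. The star number comes from active learning (Hanneke and Yang 2015). Foster et al. (2021b) connected it to gap-dependent regret without corruption, and our hard instances follow their contextual bandit construction.

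**Corruptions in RL** One line of work charges the adversary before the action is drawn, which permits adaptation to an unknown budget (Lykouris et al. 2021; Wei, Dann, and Zimmert 2022). We study the stronger adversary that pays only for the action taken. It has been studied in linear bandits (Bogunovic et al. 2021; He et al. 2022; Liu et al. 2024; Di and Gu 2026) and under eluder-type conditions (Ye et al. 2023, 2024). Against this adversary, some knowledge of the budget is necessary (He et al. 2022).

**Teaching and Robust Testing** Hegedüs (1995) characterized membership-query complexity, up to a logarithm of the class size, by combining a non-adaptive teaching problem with halving. Hanneke (2007) extended the method to active learning. We adopt this plan. The added difficulty is that the price of an experiment is its regret, which depends on the unknown model and is not observed. Our tests use the clipping idea of Huber (1965) in a pairwise tournament, as in Birgé (2006).

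## 2 Preliminaries

All MDPs share a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$ and an initial state $s_1$. A random initial state can be modeled by one extra step. Both spaces are finite, but no bound depends on their sizes. Let $\mathcal X=[H]\times\mathcal S\times\mathcal A$. An MDP $M$ assigns to each $x\in\mathcal X$ a mean reward $r^M(x)\in[-1,1]$ and a next-state distribution $P^M(x)$.

Policies are Markov and may be stochastic. With the usual value functions, let
$$\mathrm{reg}_M(\pi)=V^*_{M,1}(s_1)-V^\pi_{M,1}(s_1)\in[0,2H].$$
Let $\mathrm{gap}_{\min}(M)$ be the smallest positive value of $V^*_{M,h}(s)-Q^*_{M,h}(s,a)$. Models with no positive gap have zero regret and are ignored in gap-dependent statements.

The learner knows a finite class $\mathcal M$ containing the true MDP $M^*$. It chooses a policy $\pi_k$ before each episode $k$, and $\mathrm{Reg}_K=\sum_{k=1}^K\mathrm{reg}_{M^*}(\pi_k)$. We say that *the transitions are known* if all members of $\mathcal M$ share them.

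**Corruptions over Rewards and Transitions** At $x=x_{k,h}$, the environment draws $\hat r=r^{M^*}(x)+\varepsilon$, with conditionally 1-sub-Gaussian noise $\varepsilon$, and then draws $\hat s\sim P^{M^*}(x)$. A possibly randomized adversary sees these outcomes and the history. It chooses the reported reward $\tilde r$ and the actual next state $\tilde s$, subject to
$$\sum_{k,h}|\tilde r_{k,h}-\hat r_{k,h}|\le C,\qquad \sum_{k,h}\mathbb 1\{\tilde s_{k,h}\ne\hat s_{k,h}\}\le B.$$
The learner knows $K$ and the budgets $0\le B\le C$. The setting of Zhao et al. (2025) corresponds to $B=0$. Their per-step budget and our total budget differ by a factor of at most $H$.

**Definition 2.1.** A function $\rho:\mathcal M\to[0,\infty)$ is *$\delta$-attainable* if some algorithm guarantees $\Pr(\mathrm{Reg}_K>\rho(M^*))\le\delta$ for every $M^*\in\mathcal M$, every noise process and every adversary. It is *attainable in expectation* if the guarantee is $\mathbb E[\mathrm{Reg}_K]\le\rho(M^*)$.

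**Teaching Cost** Write $C_+=\max\{C,1\}$ and $B_+=\max\{B,1\}$. With the convention $0/0=0$, define
$$\psi_C(u)=\min\Big\{u^2,\frac{|u|}{C_+}\Big\},\qquad \Psi_B(p,q)=\sum_s\min\Big\{\frac{(p_s-q_s)^2}{p_s+q_s},\frac{|p_s-q_s|}{B_+}\Big\}.$$
The *discrepancy* between two MDPs at $x$ is
$$\ell_x(M,M')=\psi_C\big(r^M(x)-r^{M'}(x)\big)+\Psi_B\big(P^M(x),P^{M'}(x)\big).$$
In each minimum, the first entry is the rate at which a difference emerges from noise. The second is the rate at which hiding it exhausts the budget.

A *reference* is an MDP $\bar M$ that, at each $x$, copies the reward and transition of some member of $\mathcal M$. The member may depend on $x$. A *schedule* is a sequence of policies $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$. Given a reference and a schedule, let
$$D_\pi(M)=\mathbb E^\pi_{\bar M}\sum_{h=1}^H\ell_{x_h}(M,\bar M),\qquad \mathrm{Cost}(M)=\sum_{k=1}^K\mathrm{reg}_M(\pi_k)\,\mathbb 1\Big\{\sum_{j<k}D_{\pi_j}(M)<1\Big\}.$$
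Thus $M$ is charged until the schedule has separated it from the reference.

**Definition 2.2.** The function $\rho$ is *$\delta$-teachable* if, for every reference, there is a random schedule with $\Pr(\mathrm{Cost}(M)>\rho(M))\le\delta$ for each $M\in\mathcal M$. It is *teachable in expectation* if the requirement is $\mathbb E[\mathrm{Cost}(M)]\le\rho(M)$.

For example, consider two-armed bandits with gap $\Delta$. Pull each arm $\lceil1/\psi_C(\Delta/2)\rceil$ times, and then commit to the best arm of the reference. Every model that is still being charged has that same best arm. The cost is therefore $O(\Delta/\psi_C(\Delta))=O(1/\Delta+C_+)$.

**Additional Notations** Let $L=\log(2|\mathcal M|HK/\delta)$, $\iota=\log(2HK)$ and $J=1+\lfloor\log_{3/2}|\mathcal M|\rfloor$. The number $[u]_b$ is $u$ clipped to $[-b,b]$. The symbols $c$ and $c_0$, and the constants in $O(\cdot)$, are absolute.

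## 3 Algorithm

Algorithm 1, median halving with clipped tests (MH-CT), converts schedules into a learner. Section 3.1 describes how it discards models, and Section 3.2 describes how it explores.

### 3.1 Model Elimination

Fix two models $M,M'$ and a visited point $x$. Write $(r,p)$ and $(r',p')$ for their rewards and transitions at $x$, and let
$$\alpha=[r-r']_{1/C_+},\qquad \gamma(s)=\Big[\frac{p_s-p'_s}{p_s+p'_s}\Big]_{1/B_+}.$$
The observation $(\tilde r,\tilde s)$ gives $M$ the following score against $M'$:
$$g^{M,M'}=\alpha\Big(\tilde r-\frac{r+r'}2\Big)+\gamma(\tilde s)-\sum_s\frac{p_s+p'_s}2\,\gamma(s).\tag{1}$$
Let $G^{M,M'}$ be the sum of these scores over all steps so far. Then $G^{M,M'}=-G^{M',M}$. A model is discarded when some member of $\mathcal M$ scores more than $\beta=4\log(|\mathcal M|/\delta)+3$ against it.

### 3.2 Reference Selection

Let $\mathcal V$ be the set of surviving models. For $M\in\mathcal V$, let $\mathrm{rad}_x(M)$ be the $(\lfloor|\mathcal V|/2\rfloor+1)$-th smallest of the numbers $\ell_x(M,M')$, $M'\in\mathcal V$. The *median* of $\mathcal V$ is the reference that, at each $x$, copies a model minimizing $\mathrm{rad}_x$.

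The learner follows a schedule for the median, playing each policy for
$$m=1+\big\lceil18H^2\big(768\beta+8H+8H\log(J/\delta)\big)\big\rceil=O(H^3L)$$
episodes. Until the schedule separates the truth from the median, the teaching cost controls the regret. Once it does, many survivors disagree with the truth and are discarded.

**Algorithm 1: MH-CT**

**Input:** $\mathcal M$, $C$, $B$, $\delta$, and a distribution over schedules for each reference.

1. Set $\mathcal V=\mathcal M$ and set all scores to zero.
2. Start a phase. Set $\mathcal V_0=\mathcal V$, compute its median $\bar M$, and draw a fresh schedule for $\bar M$.
3. Play the policies of the schedule in order, each for $m$ episodes. After every episode:
   - Update the scores by Eq. (1).
   - Remove from $\mathcal V$ each $M$ with $\max_{M'\in\mathcal M}G^{M',M}>\beta$.
   - If $\mathcal V$ is empty, play arbitrarily from now on. Otherwise, if $|\mathcal V|\le\frac23|\mathcal V_0|$, go to Step 2.
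4. Stop after $K$ episodes in total.

## 4 Analysis

We first state the results and then outline the argument. Complete proofs are in the Appendix.

### 4.1 Main Results

**Theorem 4.1.** *Fix a finite class $\mathcal M$, a number of episodes $K$, budgets $0\le B\le C$, a level $\delta\in(0,1)$ and a function $\rho:\mathcal M\to[0,\infty)$.*

*(a) If $\rho$ is $\delta$-teachable, then $O(H^3L^2)\,\rho$ is $(J+2)\delta$-attainable, by MH-CT.*

*(b) If $\rho$ is $\delta$-attainable, then $O(\delta^{-2})\,\rho$ is $4\delta$-teachable.*

*(c) If $\rho$ is teachable in expectation, then $O(H^3L^2)\,\rho+2$ is attainable in expectation, where $L$ is evaluated at $\delta=1/(2HK)$.*

*(d) Suppose that $B\ge c_0H\iota^2$, or that the transitions are known and $C\ge c_0H\iota^2$. If $\rho$ is attainable in expectation, then $O(\iota)(\rho+1)$ is teachable in expectation.*

**Remark 4.1.** A constant $\rho$ describes minimax regret, while a general $\rho$ describes an arbitrary instance-dependent bound. When $\delta$ is a small multiple of $1/J$, parts (a) and (b) match up to factors polynomial in $H$, $\log|\mathcal M|$ and $\log K$, with a factor $O(J)$ in the failure probability. Parts (c) and (d) remove the dependence on the failure probability once the adversary has a polylogarithmic budget. For smaller budgets, we prove the converse only in the form (b).

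**Theorem 4.2.** *Let $n=\lceil C_+\rceil$. Suppose that $\rho$ is $\delta$-attainable over $\lceil K/n\rceil$ episodes without corruption. Then $O(H^3L^2\delta^{-2})\,n\rho$ is $4(J+2)\delta$-attainable over $K$ episodes with any budgets $B\le C$.*

**Remark 4.2.** No structure is assumed here. Whatever gives a class polylogarithmic regret also gives it regret linear in $C$ and polylogarithmic in $K$, even when transitions are corrupted.

Applied to a gap-dependent bound, Theorem 4.2 gives a term $C/\mathrm{gap}_{\min}$. The following parameter separates $C$ from the gap.

**Definition 4.1.** For $\tau\ge0$, the *star number* $\mathfrak s_\tau$ is the largest $n\ge0$ for which there are $M_0,\dots,M_n\in\mathcal M$ and $x_1,\dots,x_n\in\mathcal X$ with
$$\ell_{x_i}(M_i,M_0)>\max\Big\{\tau,\ 64\sum_{j\ne i}\ell_{x_j}(M_i,M_0)\Big\}\quad\text{for all }i\in[n].$$

**Theorem 4.3.** *(a) Let $\tau=0$, or let the transitions be known and $\tau\ge0$. Some algorithm guarantees, with probability at least $1-\delta$,*
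$$\mathrm{Reg}_K\le\mathrm{poly}(H,L)\,(1+\mathfrak s_\tau)\Big(\frac1{\mathrm{gap}_{\min}(M^*)}+C_+\Big)$$
*whenever $\tau\le\psi_C(\mathrm{gap}_{\min}(M^*))/(2000H^4)$.*

*(b) Let the transitions be known, $\Delta\in(0,1/4)$, and let $n$ be an integer with $1\le n\le\mathfrak s_{\psi_C(8\Delta)}/(2\log_2(1/\Delta))$. There is a class of MDPs, indexed by $n+1$ members $M$ of $\mathcal M$, with two steps, two actions, known transitions and gaps at least $\Delta$. Each of its rewards is a known affine function of a single value $r^M(x)$. For every algorithm, some MDP in this class and some reward-only adversary give*
$$\Pr\big(\mathrm{Reg}_K\ge c\min\{nC_+,\ \Delta K/n\}\big)\ge1/16.$$

**Remark 4.3.** Suppose that the transitions are known. Threshold rewards $\mathbb 1\{z(x)\ge\theta\}$ have $\mathfrak s_0\le2$, although their eluder dimension grows linearly with the number of thresholds (Li et al. 2022). Rewards linear in $d$ known features have $\mathfrak s_0\le2d$. Indeed, $\psi_C(u)$ is subadditive in $u^2$, so each point of a star has leverage greater than $1/2$, and the leverages sum to at most $d$.

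**Corollary 4.1.** *For every $C\le K$, there is a class of at most $K+1$ linear MDPs with $d=3$, $H=2$, two actions and $\mathrm{gap}_{\min}\ge1/8$, differing only in their feature maps, with the following property. Every algorithm suffers regret at least $c\sqrt{C_+K}$ with probability at least $1/16$, for some member and some reward-only adversary.*

**Remark 4.4.** Without corruption, this class is a two-action contextual bandit and has regret $\widetilde O(\sqrt{K'})$ over any $K'\le K$ episodes (Foster and Rakhlin 2020). Thus the dependence on $C$ and $K$ in Theorem 4.2 is tight. Moreover, no bound $\widetilde O(\sqrt K+C)$ holds for general function approximation against this adversary.

### 4.2 Proof Sketch

The discrepancy behaves like a squared distance, and it controls changes of dynamics.

**Lemma 4.1.** *(i) $\ell_x$ is symmetric, is at most $4/B_+$, and satisfies $\ell_x(M,M'')\le6\ell_x(M,M')+6\ell_x(M',M'')$.*

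*(ii) For any MDPs $M,M'$, policy $\pi$ and $f:\mathcal X\to[0,4/B_+]$,*
$$\mathbb E^\pi_M\sum_hf(x_h)\le3\,\mathbb E^\pi_{M'}\sum_h\big(f(x_h)+5H^2\ell_{x_h}(M,M')\big).$$

The next two lemmas show that a phase ends soon after the truth is separated from the median. This gives the upper bounds.

**Lemma 4.2.** *With probability at least $1-\delta$, $M^*$ is never discarded, and after each episode every survivor $M$ satisfies $\sum\ell_x(M^*,M)\le8\beta$. The sum is over all steps so far.*

**Lemma 4.3.** *Let $\bar M$ be the median of $\mathcal V$, let $M\in\mathcal V$, and let $x_1,\dots,x_N$ be any points. At least a third of the models $M'\in\mathcal V$ satisfy $\sum_i\ell_{x_i}(M,M')\ge\frac1{48}\sum_i\ell_{x_i}(M,\bar M)$.*

For the converse, we run a given algorithm in the reference and record its policies as a schedule. Until that schedule separates $M$ from $\bar M$, an adversary in $M$ can produce nearly the same observations. The following lemma splits the difference into a part that the adversary pays for and a part that noise conceals.

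**Lemma 4.4.** *For any $M$ and $\bar M$, there is an MDP $M'$ with the following properties at each $x$. Write $(r,p)$, $(\bar r,\bar p)$, $(r',p')$ for the three local models and $\ell_x(M,\bar M)=\psi+\Psi$ for the reward and transition terms. Then*
$$|r'-r|\le C\psi,\quad \mathrm{TV}(p,p')\le B\Psi,\quad (r'-\bar r)^2\le2\psi,\quad \sum_s\big(\sqrt{p'_s}-\sqrt{\bar p_s}\big)^2\le32\Psi.$$
*If $B<32$, then $p'=p$. If $B\ge32$, then $p'=(1+\xi)\bar p$, where $|\xi|\le7/B$ and $\mathbb E_{\bar p}[\xi^2]\le12\Psi$.*

Finally, a small star number provides a mixture of policies that explores for all of them at once.

**Lemma 4.5.** *Fix a reference $\bar M$, and write $\ell^M(x)=\ell_x(M,\bar M)$. Every nonempty finite set $\Pi'$ of policies supports a distribution $q$ such that, for all $\pi\in\Pi'$ and $M\in\mathcal M$,*
$$\mathbb E^\pi_{\bar M}\sum_h\ell^M(x_h)\mathbb 1\{\ell^M(x_h)>7\tau\}\le O\big((1+\mathfrak s_\tau)\iota\big)\Big(\mathbb E_{\pi'\sim q}D_{\pi'}(M)+\frac1K\Big).$$

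**Discussions on the Logarithmic Scale** Estimating total regret from observed returns generally incurs an error of order $\sqrt K$, which would erase a logarithmic bound. Neither direction of our proof makes such an estimate. Both compare $\mathrm{reg}_M$ with the same function $\mathrm{reg}_M$, up to a stopping time that depends on $M$. This is also why the result applies to any target $\rho(M)$.

## 5 Conclusion

For finite classes of MDPs, the regret bounds achievable under corruption are those that a schedule drawn in advance can meet before each model is separated from a reference. It follows that logarithmic regret implies robustness, that a bounded star number gives regret $1/\mathrm{gap}_{\min}+C$, and that such a bound fails once features must be learned. Efficient implementations remain open, as does replacing $\log|\mathcal M|$ by the complexity of a value function class.

## Appendix A: Proofs of the Upper Bounds

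We use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $1/\delta$ with probability at most $\delta$. In particular, let $X_i\in[0,b]$ be adapted, with conditional means $\mu_i$. Since $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$, each of the following holds for all $N$ with probability at least $1-\delta$:
$$\sum_{i\le N}\mu_i\le2\sum_{i\le N}X_i+2b\log\frac1\delta,\qquad \sum_{i\le N}X_i\le2\sum_{i\le N}\mu_i+b\log\frac1\delta.\tag{2}$$

**Proof of Lemma 4.1.** (i) Symmetry is clear, and $\ell_x\le2/C_++2/B_+\le4/B_+$. The function $\sqrt{\psi_C}$ is increasing and concave on $[0,\infty)$ and vanishes at zero. Hence $\psi_C(u+v)\le2\psi_C(u)+2\psi_C(v)$.

Let $\varphi(a,b)$ denote a summand of $\Psi_B$, with $a\ge b$. It increases when either argument moves away from the other. Put $z_0=(a+b)/2$. If $z\ge z_0$, then $\varphi(z,b)\ge\varphi(z_0,b)\ge\varphi(a,b)/4$. If $0\le z\le z_0$, then $\varphi(a,z)\ge\varphi(a,z_0)\ge\varphi(a,b)/6$. Summing over states proves (i).

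(ii) Fix $x$, let $p,p'$ be the two transitions, and let $W:\mathcal S\to[0,4H/B_+]$. For $\epsilon=1/(2H+1)$,
$$p_s-p'_s\le\epsilon(p_s+p'_s)+\frac{(p_s-p'_s)^2}{4\epsilon(p_s+p'_s)},\qquad \sum_s\frac{(p_s-p'_s)^2}{p_s+p'_s}\le B_+\Psi_B(p,p').$$
Multiplying the first inequality by $W(s)$, summing and rearranging gives
$$\mathbb E_pW\le(1+1/H)\,\mathbb E_{p'}W+5H^2\Psi_B(p,p').$$
At each step, take $W$ to be the expected remaining sum of $f$ under $M$ and $\pi$. Unrolling the recursion under $M'$ and using $(1+1/H)^H\le3$ proves (ii). ∎

**Proof of Lemma 4.2.** Fix $M$. Let $g$ be the score of $M^*$ against $M$ at a visited point, computed from the uncorrupted pair $(\hat r,\hat s)$. Write $\ell=\psi+\Psi$ for the discrepancy there. The definitions give
$$\mathbb E g=\ell/2,\qquad \alpha^2\le\psi,\qquad \mathbb E\gamma(\hat s)^2\le\Psi,\qquad|\gamma|\le1.$$
Also $g-\ell/2=\alpha\varepsilon+\gamma(\hat s)-\mathbb E\gamma(\hat s)$. Sub-Gaussianity and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give $\mathbb E\exp(-(g-\ell/2)/4)\le\exp(\ell/16)$. Thus $\exp\sum(\ell/16-g/4)$ is a supermartingale.

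Corruption changes the total score by at most $C/C_++2B/B_+\le3$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$G^{M^*,M}\ge\tfrac14\sum\ell_x(M^*,M)-\beta$$
for all $M$ at all times. By antisymmetry, no model scores more than $\beta$ against $M^*$. A survivor has $G^{M^*,M}\le\beta$, which gives the second claim. ∎

**Proof of Lemma 4.3.** Let $M_x$ be the model that the median copies at $x$. More than half of $\mathcal V$ lies within $\mathrm{rad}_x(M)$ of $M$, and more than half lies within $\mathrm{rad}_x(M_x)\le\mathrm{rad}_x(M)$ of $M_x$. These two sets intersect, so $\ell_x(M,\bar M)\le12\,\mathrm{rad}_x(M)$. Therefore at least half of the models $M'$ satisfy $\ell_x(M,M')\ge\ell_x(M,\bar M)/12$.

Put $z_i=\ell_{x_i}(M,\bar M)/12$ and $Z=\sum_iz_i$. For uniformly random $M'\in\mathcal V$, the variable $\sum_i\min\{\ell_{x_i}(M,M'),z_i\}$ lies in $[0,Z]$ and has mean at least $Z/2$. It is therefore at least $Z/4$ with probability at least $1/3$. ∎

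**Proof of Theorem 4.1(a) and (c).** There are at most $J$ phases. Work on the event of Lemma 4.2, and fix a phase with median $\bar M$. For an episode $k$ in this phase, let $X_k=\sum_h\ell_{x_{k,h}}(M^*,\bar M)$. By Lemmas 4.2 and 4.3, the phase has ended once $\sum_kX_k>384\beta$.

For each episode, define a shadow trajectory. It follows the real trajectory until the first replacement, takes the originally drawn state there, and then continues in $M^*$ with fresh randomness. Conditionally on the past, it has the uncorrupted law of the current policy in $M^*$.

Let $X'_k$ be the corresponding sum along the shadow trajectory. We have $X'_k\le4H/B_+$, and $X'_k=X_k$ in all but at most $B$ episodes. Hence $\sum_kX'_k\le\sum_kX_k+4H$.

Apply Eq. (2) to $X'_k$ in each phase at level $\delta/J$. Lemma 4.1(ii) bounds $D_\pi(M^*)$ by $18H^2$ times the conditional mean of $X'_k$. Thus, with probability at least $1-2\delta$, whenever a phase begins the $i$-th policy of its schedule,
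$$m\sum_{j<i}D_{\pi_j}(M^*)\le18H^2\big(768\beta+8H+8H\log(J/\delta)\big)<m.$$
Every policy played is therefore charged in $\mathrm{Cost}(M^*)$. The regret of the phase is at most $m\,\mathrm{Cost}(M^*)$.

Each phase draws a fresh schedule. In (a), all the costs are at most $\rho(M^*)$ except with probability $J\delta$, and then $\mathrm{Reg}_K\le mJ\rho(M^*)$. In (c), the costs have expected sum at most $J\rho(M^*)$, and the failure event contributes at most $2\delta\cdot2HK=2$. Finally, $mJ=O(H^3L^2)$. ∎

## Appendix B: Proofs of the Converse

**Proof of Lemma 4.4.** Set $r'=\bar r$ if $C\ge1$ and $|r-\bar r|>1/C$. Otherwise set $r'=r$. Both reward inequalities follow, using $|r-\bar r|\le2$ when $C<1$.

If $B<32$, set $p'=p$. Then
$$\sum_s(\sqrt{p_s}-\sqrt{\bar p_s})^2\le\sum_s\frac{(p_s-\bar p_s)^2}{p_s+\bar p_s}\le32\Psi.$$

Suppose that $B\ge32$. Let $z_s=(p_s-\bar p_s)/(p_s+\bar p_s)$. Set $\tilde p_s=\bar p_s$ if $|z_s|>1/B$, and $\tilde p_s=p_s$ otherwise. Write the total mass of $\tilde p$ as $1+\zeta$, and let $p'=\tilde p/(1+\zeta)$. Since $|\zeta|\le\|\tilde p-p\|_1\le B\Psi$, we have $\mathrm{TV}(p,p')\le B\Psi$.

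Moreover, $\tilde p=(1+u)\bar p$, where $u_s=2z_s/(1-z_s)$ if $|z_s|\le1/B$, and $u_s=0$ otherwise. Hence $|u|\le3/B$, $\mathbb E_{\bar p}u^2\le9\Psi$ and $|\zeta|=|\mathbb E_{\bar p}u|\le3/B<1/10$. The function $\xi=(u-\zeta)/(1+\zeta)$ satisfies the stated bounds. Finally, $\sum_s(\sqrt{p'_s}-\sqrt{\bar p_s})^2\le\mathbb E_{\bar p}\xi^2$. ∎

**Proof of Theorem 4.1(b) and (d).** Fix a reference $\bar M$. Run the given algorithm in $\bar M$ with standard Gaussian noise and no corruption. Its policies form a random schedule, whose law does not depend on any $M\in\mathcal M$.

Let $\mathrm{Cost}_\eta$ be the cost with threshold $\eta$ in place of 1. Repeating each policy $\lceil1/\eta\rceil$ times and truncating at length $K$ gives a schedule whose cost is at most $\lceil1/\eta\rceil\mathrm{Cost}_\eta(M)$. It therefore suffices to bound $\mathrm{Cost}_\eta(M)$ for each fixed $M$.

Call episode $k$ *open* if $\sum_{j\le k}D_{\pi_j}(M)<\eta$. This is determined before the episode is played. The open episodes form an initial segment, and $\mathrm{Cost}_\eta(M)$ charges that segment and at most one further policy. It is thus a function of the *record*, which consists of the algorithm's random seed and its observations in open episodes.

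Take $M'$ from Lemma 4.4. Let $\mathbb Q$ and $\mathbb Q'$ be the laws of the record in $\bar M$ and $M'$, both with Gaussian noise. Let $\Lambda$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb Q'$, which may be $+\infty$. Let $Y$ be the sum of $\ell_x(M,\bar M)$ over the steps of open episodes. Then $\mathbb E_{\mathbb Q}Y\le\eta$.

*Step 1: the adversary.* In $M$, the adversary adds $r'(x)-r(x)$ to each reward. It replaces next states according to a maximal coupling of $p$ and $p'$. It stops permanently just before it would exceed a budget. Without that stopping rule, it would reproduce $M'$ exactly.

Fix $y\le1/e$. On $\{Y\le y\}$, the reward changes during open episodes cost at most $Cy\le C$, and the conditional probabilities of replacement sum to at most $By$. If $N$ counts replacements and $A$ sums their conditional probabilities, then $\exp(\lambda N-(e^\lambda-1)A)$ is a supermartingale. Taking $\lambda=\log(1/y)$ gives $\Pr(N>B,\ Y\le y)\le(ey)^B$.

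Set $\kappa=(ey)^B$, except that $\kappa=0$ if $B<32$ or the transitions are known, since no replacements occur in those cases. If the budgets last through the open episodes, then $\mathrm{Cost}_\eta(M)$ is at most the regret of the corrupted run. Also $\mathbb Q(E\cap\{\Lambda\le1\})\le e\,\mathbb Q'(E)$ for every event $E$. Hence, for every $z$,
$$\mathbb Q(\mathrm{Cost}_\eta(M)>z)\le e\Pr(\mathrm{Reg}_K>z)+e\kappa+\mathbb Q(Y>y)+\mathbb Q(\Lambda>1,\ Y\le y),\tag{3}$$
where $\Pr$ refers to the corrupted run in $M$.

*Step 2: part (b).* At a step of an open episode, let $v=\bar r-r'$ and $\mathsf h^2=\sum_s(\sqrt{p'_s}-\sqrt{\bar p_s})^2$. Let $\omega=\sqrt{p'_s/\bar p_s}-1$, evaluated at the observed next state. Under $\mathbb Q$, conditionally on the past, $\mathbb E\omega=-\mathsf h^2/2$ and $\mathbb E\omega^2\le\mathsf h^2$. The step contributes $v\varepsilon+v^2/2-2\log(1+\omega)$ to $\Lambda$. Define
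$$S_1=\sum\big(v\varepsilon-2(\omega-\mathbb E\omega)\big),\qquad S_2=\sum\big(v^2/2+\mathsf h^2+2\omega^2\big).$$
If $S_2\le1/2$, then every $|\omega|\le1/2$. In that case $\log(1+\omega)\ge\omega-\omega^2$, and so $\Lambda\le S_1+S_2$.

The sum $S_1$ is a martingale. Lemma 4.4 gives $\mathbb ES_1^2=O(\eta)$ and $\mathbb ES_2=O(\eta)$. By the inequalities of Chebyshev and Markov, $\mathbb Q(\Lambda>1)=O(\eta)$ and $\mathbb Q(Y>y)\le\eta/y$.

Take $y=\delta/30$, so that $e\kappa\le\delta/4$, and take $\eta=c\delta^2$ with $c$ small. The last three terms of Eq. (3) then sum to at most $\delta$. At $z=\rho(M)$, its right side is at most $(e+1)\delta\le4\delta$. This proves (b).

*Step 3: part (d).* Take $t=2\iota\ge1$, $y=1/(192\iota)$ and $\eta=y/4$, and let $c_0$ be large. Under either hypothesis, one episode contributes at most $4/(c_0\iota^2)$ to $Y$. Eq. (2) gives $\mathbb Q(Y>y)\le e^{-\iota}$. Also $\kappa\le e^{-\iota}$.

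We have $p'=(1+\xi)\bar p$ with $\mathbb E_{\bar p}\xi=0$ and $|\xi|\le1/(2t)$, where $\xi=0$ if the transitions are known. For such $\xi$,
$$(1+\xi)^{-t}\le e^{-t\xi+t\xi^2}\le1-t\xi+4t^2\xi^2.$$
Thus $\mathbb E_{\bar p}(1+\xi)^{-t}\le e^{48t^2\Psi}$. Likewise, $\mathbb Ee^{t(v\varepsilon+v^2/2)}\le e^{2t^2\psi}$. It follows that $\mathbb E_{\mathbb Q}\exp(t\Lambda-48t^2Y)\le1$, and so
$$\mathbb Q(\Lambda>1,\ Y\le y)\le e^{-t+48t^2y}=e^{-\iota}.$$
Integrating Eq. (3) over $z\in[0,2HK]$ gives $\mathbb E\,\mathrm{Cost}_\eta(M)\le e\rho(M)+5$. Since $1/\eta=O(\iota)$, this proves (d). ∎

## Appendix C: Proofs of the Consequences

**Proof of Theorem 4.2.** By Theorem 4.1(b), $O(\delta^{-2})\rho$ is $4\delta$-teachable with zero budgets and schedules of length $\lceil K/n\rceil$. The discrepancy for budgets $(C,B)$ is at least $1/n$ times the discrepancy for zero budgets. Repeat each policy $n$ times and truncate at $K$. The new schedule has cost, for budgets $(C,B)$, at most $n$ times the old cost. Now apply Theorem 4.1(a). ∎

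**Proof of Lemma 4.5.** Let $\Gamma=6000$. Suppose that $n$ points and models satisfy
$$a_i:=\ell^{M_i}(x_i)>7\tau,\qquad\sum_{j\ne i}\ell^{M_i}(x_j)<a_i/\Gamma.\tag{4}$$
Order them so that $a_1$ is smallest. For $i\ge2$, Lemma 4.1(i) gives
$$\ell_{x_i}(M_i,M_1)\ge\frac{a_i}6-\frac{a_1}\Gamma\ge\frac{a_i}7,\qquad\sum_{j\ne1,i}\ell_{x_j}(M_i,M_1)\le\frac{12a_i}\Gamma.$$
These points form a star centered at $M_1$, so $n\le\mathfrak s_\tau+1$.

For a distribution $\nu$ on $\mathcal X$, define a sensitivity in the sense of Langberg and Schulman (2010):
$$\sigma_\nu(x)=\max_{M\in\mathcal M}\frac{\ell^M(x)\mathbb 1\{\ell^M(x)>7\tau\}}{\mathbb E_\nu\ell^M+1/(HK)}\le4HK.$$
Draw $N$ independent points from $\nu$, and let $M_i$ attain the maximum at $x_i$. Conditionally on any $x_i$ with $\sigma_\nu(x_i)>2\Gamma N$, Markov's inequality shows that Eq. (4) holds for index $i$ with probability at least $1/2$. At most $\mathfrak s_\tau+1$ indices can satisfy it. Therefore $\nu(\sigma_\nu>2\Gamma N)\le2(\mathfrak s_\tau+1)/N$. Summing over $N$ gives $\mathbb E_\nu\sigma_\nu=O((1+\mathfrak s_\tau)\iota)$.

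For a distribution $q$ on $\Pi'$, let $\nu_q$ be the law of $x_h$ in $\bar M$ when $\pi\sim q$ and $h$ is uniform on $[H]$. The function $F(q,q')=\mathbb E_{\nu_{q'}}\sigma_{\nu_q}$ is continuous, and it is linear in $q'$. Kakutani's theorem, applied to $q\mapsto\arg\max_{q'}F(q,q')$, gives a $q$ such that every $\pi\in\Pi'$ satisfies
$$F(q,\pi)\le F(q,q)=O((1+\mathfrak s_\tau)\iota).$$
Since $H\,\mathbb E_{\nu_q}\ell^M=\mathbb E_{\pi'\sim q}D_{\pi'}(M)$, the definition of $\sigma_{\nu_q}$ gives the claim. ∎

**Proof of Theorem 4.3(a).** Fix a reference. We construct a deterministic schedule from blocks of lengths $n_b=2^b$, $b\ge0$, truncated at $K$.

*Step 1: the schedule.* Let $\mathcal U_b$ contain the models whose accumulated $D$ before block $b$ is less than 1. Let $\Pi_b$ contain the deterministic policies that are optimal at every state and step for some member of $\mathcal U_b$. If $\mathcal U_b$ is empty, finish the schedule arbitrarily.

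Otherwise, draw $n_b$ independent policies from the distribution $q$ that Lemma 4.5 provides for $\Pi_b$. By Eq. (2), with probability at least $1/2$, every $M$ satisfies
$$n_b\,\mathbb E_{\pi\sim q}D_\pi(M)\le2\sum_{\pi\text{ in block }b}D_\pi(M)+8H\log(2|\mathcal M|).$$
Fix such a draw. If block $b$ is complete, then for every $M\in\mathcal U_{b+1}$ and $\pi\in\Pi_{b+1}\subseteq\Pi_b$,
$$\mathbb E^\pi_{\bar M}\sum_h\ell^M(x_h)\mathbb 1\{\ell^M(x_h)>7\tau\}=O\big((1+\mathfrak s_\tau)HL^2/n_b\big).\tag{5}$$

*Step 2: from discrepancy to value error.* Fix $M\in\mathcal U_{b+1}$ satisfying the condition on $\tau$. Put $\Delta=\mathrm{gap}_{\min}(M)$ and $u=\Delta/(8H)$. For any model $N$, define
$$w^N(x)=|r^N(x)-r^{\bar M}(x)|+H\|P^N(x)-P^{\bar M}(x)\|_1.$$
Splitting the two branches of the minimum and applying Cauchy–Schwarz gives $\|p-q\|_1\le\sqrt{2\Psi_B}+B_+\Psi_B$. Similarly, a reward difference is at most $\sqrt{\psi_C}+C_+\psi_C$. Hence
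$$w^N\le2H\sqrt{\ell^N}+HC_+\ell^N\le\frac u2+\Big(\frac{2H^2}u+HC_+\Big)\ell^N.$$
Let $\Theta=32H^3/\Delta+2HC_+$. If $w^N>u$, then $w^N\le\Theta\ell^N$, and so $\ell^N>u/\Theta\ge\psi_C(\Delta)/(272H^4)\ge7\tau$. In every case,
$$w^N\le u+\Theta\,\ell^N\mathbb 1\{\ell^N>7\tau\}.\tag{6}$$

*Step 3: regret in the next block.* We clip errors as in Simchowitz and Jamieson (2019), starting from the first mistake as in Dann et al. (2021). Let $\pi'\in\Pi_{b+1}$ be optimal for $M'\in\mathcal U_{b+1}$. Let $\pi$ follow $\pi'$ wherever its action is optimal in $M$, and take an optimal action of $M$ elsewhere. Then $\pi\in\Pi_{b+1}$.

In $M$, the two policies agree until the first pair $(h,s)$ at which $\pi'$ makes a mistake. The quantity $\mathrm{reg}_M(\pi')$ is the expectation of $Z=V^\pi_{M,h}(s)-V^{\pi'}_{M,h}(s)$ at that pair, with $Z=0$ if there is no mistake. At a mistake, $Z\ge\Delta$. Since $\pi'$ is optimal in $M'$, unrolling the Bellman equations gives
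$$Z\le(V^\pi_{M,h}-V^\pi_{M',h})(s)+(V^{\pi'}_{M',h}-V^{\pi'}_{M,h})(s)\le(\mathbb E^\pi_M+\mathbb E^{\pi'}_M)\Big[\sum_{j\ge h}(w^M+w^{M'})(x_j)\,\Big|\,s_h=s\Big].$$
Insert Eq. (6). The terms $u$ contribute at most $4Hu=\Delta/2\le Z/2$. Therefore
$$\mathrm{reg}_M(\pi')\le2\Theta\sum_{N\in\{M,M'\}}(\mathbb E^\pi_M+\mathbb E^{\pi'}_M)\sum_h\ell^N(x_h)\mathbb 1\{\ell^N(x_h)>7\tau\}.$$

If the transitions are known, Eq. (5) bounds these expectations directly. If $\tau=0$, Lemma 4.1(ii) transfers them to $\bar M$, and Eq. (5) bounds them with an extra factor $18H^2$.

Block $b+1$ has at most $2n_b$ policies and charges only models in $\mathcal U_{b+1}$. Its cost is thus $O((1+\mathfrak s_\tau)H^3L^2\Theta)$. There are $O(L)$ blocks, and the first costs at most $2H$. Set $\rho=2HK$ on models that violate the condition on $\tau$. Theorem 4.1(a), applied at level $\delta/(J+2)$, completes the proof. ∎

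**Proof of Theorem 4.3(b).** Take a largest star at level $\psi_C(8\Delta)$, and let $u_{ij}=r^{M_i}(x_j)-r^{M_0}(x_j)$. Every $|u_{ii}|$ lies in $(8\Delta,2]$. For some $t\in[8\Delta,2)$, there are $2n$ indices with $|u_{ii}|\in(t,2t]$. Restrict to these indices. Each row satisfies
$$\sum_{j\ne i}\psi_C(u_{ij})<\psi_C(2t)/64\le\min\{\psi_C(t/4),\ \psi_C(t)/16\}.$$
At least $n$ columns have off-diagonal sum at most $\psi_C(t)/8$. Keeping $n$ such indices, we obtain
$$|u_{ii}|>t,\qquad|u_{ij}|<t/4\quad(i\ne j),\qquad\sum_i\psi_C(u_{ij})\le5\psi_C(t).\tag{7}$$

We define new models $0,1,\dots,n$, with $u_{0j}=0$. The first step pays zero and leads to a uniform state $j\in[n]$. In state $j$, action 0 pays $t/4$, and action 1 pays $\mathrm{sign}(u_{jj})\,u_{ij}/2$ in model $i$. Unreachable pairs pay zero. By Eq. (7), all positive gaps are at least $t/8\ge\Delta$. Action 0 is always optimal in model 0. In model $i\ge1$, action 1 is better by more than $t/4$ in state $i$.

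Use model 0 as the reference, and let
$$\rho_0=\frac1{160}\min\Big\{\frac{nt}{\psi_C(t)},\ \frac{tK}n\Big\}.$$
For any schedule, let $N_j=\frac1n\sum_k\pi_k(1\mid j)$. Then $\mathrm{Cost}(0)=\frac t4\sum_jN_j$.

Suppose that $\mathrm{Cost}(0)\le\rho_0$. By Eq. (7), the accumulated discrepancies of models $1,\dots,n$ sum to at most $5\psi_C(t)\sum_jN_j\le n/8$. Hence at most $n/8$ of these models are ever separated. Also, at most $n/8$ indices have $N_i>K/(2n)$. Each remaining model has
$$\mathrm{Cost}(i)\ge\frac t4\Big(\frac Kn-N_i\Big)\ge\frac{tK}{8n}>\rho_0.$$

Thus every schedule exceeds $\rho_0$ either on model 0 or on three quarters of the others. Under any random schedule, some model exceeds $\rho_0$ with probability at least $3/7$. The constant function $\rho_0$ is therefore not $1/4$-teachable. By Theorem 4.1(b) with $B=0$, $c\rho_0$ is not $1/16$-attainable. Finally, $t/\psi_C(t)\ge C_+$ and $t\ge\Delta$. ∎

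**Proof of Corollary 4.1.** Use the last construction with $u_{ij}=\mathbb 1\{i=j\}$, $t=1/2$ and $n=\lceil\sqrt{K/C_+}\rceil\le K$. Eq. (7) holds, the gaps are at least $1/8$, and $\rho_0=\Omega(\sqrt{C_+K})$.

The second-step rewards take the values $0$, $1/8$ and $1/2$. In each model, assign the features $e_1,e_2,e_3$ according to these values, and assign $e_1$ to all other pairs. The reward parameters are then $0$ at the first step and $(0,1/8,1/2)$ at the second. At each step, the next-state law does not depend on the state or action, so it is linear in these features. Every model is a linear MDP of dimension three, and only the feature map varies across the class. ∎
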